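# A Quantitative Perspective on Unique Lifting

Claude

*Autonomous unpublished manuscript*

A minimal inequality for the continuous relaxation of a mixed-integer linear program is known to have a unique minimal lifting when certain translates of its lifting region cover the space. We prove a quantitative form of this theorem, with a converse, when the basic variables range over the set $S$ of integral points of a rational polyhedron. Let $\Delta$ be the largest difference between two minimal liftings, and let $\Gamma$ be the amount by which explicit families of polyhedra must be enlarged to cover the space. Then $\Delta\le\Gamma$, and if $\Delta<1$, then $\Gamma\le\kappa\Delta/(1-\Delta)$ with $\kappa$ depending only on $S$. If $S$ consists of the integral points of a rational polyhedral cone, for instance $S=\mathbb Z^n$, and $\Delta<1/6$, then $\Delta\le\Gamma\le4\Delta$ in every dimension. Neither constant can be improved over this class.

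*Subject classifications:* integer programming: cutting planes, lifting.

## 1. Introduction

Lifting extends an inequality that is valid for a restriction of a mixed-integer set to the variables that had been fixed at zero. The resulting coefficients tend to depend on the order in which these variables are treated, and much work has gone into conditions under which they do not (Wolsey 1977, Gu et al. 2000, Atamtürk 2004). For inequalities derived from maximal lattice-free convex sets, the relevant condition is a covering property, which an arbitrarily small perturbation of the set can destroy. Here we ask by how much the lifting coefficients can vary, and we relate the answer to how far the covering is from being complete.

We work in the setting of Conforti et al. (2011). Throughout, $S$ consists of the integral points of a rational polyhedron, $\operatorname{conv}(S)\subseteq\mathbb R^n$ is full-dimensional, and $f\in\operatorname{conv}(S)\setminus\mathbb Z^n$. The model is

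$$x=f+\sum_{r\in\mathbb R^n}rs_r+\sum_{r\in\mathbb R^n}ry_r,\qquad x\in S,\quad s_r\in\mathbb R_+,\quad y_r\in\mathbb Z_+,\tag{1}$$

with finitely many nonzero variables. A pair $(\psi,\pi)$ of real functions is *valid* if all solutions satisfy $\sum\psi(r)s_r+\sum\pi(r)y_r\ge1$. In that case $\pi$ is a *lifting* of $\psi$. Minimality always refers to the pointwise order.

We fix a function $\psi$ that is minimal among those valid for (1) with $y=0$. By Basu et al. (2010), these are exactly the functions $\psi(r)=\max_ia_ir$ for which the inequalities $a_i(x-f)\le1$ define the facets of a *maximal $S$-free convex set* $B$. This means that $B$ has no point of $S$ in its interior and has one in the relative interior of each facet.

The *lifting region* $R_\psi$ is the set on which every minimal lifting agrees with $\psi$. It was first studied by Dey and Wolsey (2010) for $S=\mathbb Z^2$. With $W=\mathbb Z^n\cap\operatorname{lin}(\operatorname{conv}(S))$, Conforti et al. (2011, Theorem 7) proved that the minimal lifting is unique if $R_\psi+W=\mathbb R^n$. Basu et al. (2013) proved the converse for $S=\mathbb Z^n$. They also showed, for every $S$, that $R_\psi=\bigcup_{z\in S}R_0(z)$, where we write

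$$R_\varepsilon(z)=\{r\mid\psi(r)+\psi(z-f-r)\le1+\varepsilon\}.$$

Sets with the covering property were studied further by Basu et al. (2012), Averkov and Basu (2015), and Basu and Paat (2015). For nonunique liftings, Basu et al. (2019) examined which coefficients are determined once one of them is fixed. All these results concern exact agreement of liftings.

We measure disagreement by the *spread*

$$\Delta=\sup\{\pi(d)-\pi'(d)\mid d\in\mathbb R^n,\ \pi\text{ and }\pi'\text{ minimal liftings of }\psi\}.$$

On the geometric side, the *covering defect* $\Gamma$ is the infimum of the numbers $\varepsilon\ge0$ such that, for every $x\in S$, the polyhedra

$$\{r\mid\psi(r+x'-x)+\psi(x''-f-r)\le1+\varepsilon\},\qquad x',x''\in S,\tag{2}$$

cover $\mathbb R^n$. Both quantities may be infinite. For $S=\mathbb Z^n$, the polyhedra (2) are the integral translates of the sets $R_\varepsilon(z)$, $z\in\mathbb Z^n$. Thus $\Gamma$ tells how much the lifting region must be thickened before its translates cover the space.

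Let $C=\operatorname{rec}(\operatorname{conv}(S))$ and $M=C\cap\mathbb Z^n$. It is standard that

$$S=\{x^1,\dots,x^q\}+M$$

for finitely many points $x^i\in S$, and we take $q$ as small as possible. We have $q=1$ when $S$ is the set of integral points of a rational polyhedral cone. This includes $\mathbb Z^n$ and $\mathbb Z^p\times\mathbb Z_+^{n-p}$, and hence all the applications in Conforti et al. (2011).

**Theorem 1.** *Let $S$, $f$, and $\psi$ be as above.*

(i) *We have $\Delta\le\Gamma$.*

(ii) *If $\Delta<1$, then $\Gamma\le\kappa_q\Delta/(1-\Delta)$, where $\kappa_q$ depends only on $q$. One can take $\kappa_1=11$ and $\kappa_q=2^{O(q^2)}$.*

(iii) *If $q=1$ and $\Delta<1/6$, then $\Gamma\le4\Delta$.*

The constants do not depend on $n$, $f$, or $B$. The earlier covering theorems belong to the limiting case $\Delta=\Gamma=0$. Indeed, if $r+w\in R_0(z)$ with $w\in W$ and $z\in S$, then $r$ lies in (2) for $\varepsilon=0$, $x'=x+w$, and $x''=z-w$. So the hypothesis of Conforti et al. gives $\Gamma=0$. For $S=\mathbb Z^n$, the set $B$ is a polytope plus a rational subspace, so $\psi$ attains its minimum on every translate of $\mathbb Z^n$. Then $\Gamma=0$ means $R_\psi+\mathbb Z^n=\mathbb R^n$, and (ii) contains the converse of Basu et al. (2013).

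Our second result limits possible improvements.

**Theorem 2.** (i) *The factor $4$ in Theorem 1(iii) cannot be lowered, even if $\Delta$ is required to be arbitrarily small, $B$ has two facets, and $S=\mathbb Z\times\mathbb Z_+^{n-1}$ with $n$ unrestricted.*

(ii) *There are instances with arbitrarily small $\Delta>0$ such that $S=\mathbb Z^2$ and $\Gamma=2\Delta$, and others such that $S=\mathbb Z^4$ and $\Gamma=\Delta$.*

(iii) *For each integer $m\ge2$, there is an instance with $n=3$, $q=2m+2$, $\Gamma\ge1$, and $\Delta\le1/m$. Hence $\kappa_q$ must grow at least linearly in $q$.*

We do not determine the true growth of $\kappa_q$. For the sets $S=\mathbb Z^n$ alone, we show only that the best factor in Theorem 1(iii) lies between 2 and 4.

In §2 we find the exact extremes of each lifting coefficient and prove Theorems 1(i) and 2(iii). The rest of Theorem 1 is proved in §3, and the rest of Theorem 2 in §4.

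## 2. Lifting and Subadditivity

Let $\pi_l(d)$ be the smallest valid coefficient of $y_d$ when all other $y$ variables are zero. For fixed $x$ and $y_d=k$, the minimum of $\sum\psi(r)s_r$ is $\psi(x-f-kd)$. This gives the formula of Dey and Wolsey (2010):

$$\pi_l(d)=\sup_{k\ge1}\frac{g(kd)}k,\qquad\text{where}\quad g(d)=\sup_{x\in S}\,[1-\psi(x-f-d)].\tag{3}$$

The integer $k$ is the last coordinate in the $(n+1)$-dimensional construction of Conforti et al. (2011). Since $\psi$ is sublinear and $\min_{x\in S}\psi(x-f)=1$, both $h=g$ and $h=\pi_l$ satisfy

$$h(0)=0,\qquad h(d+r)\le h(d)+\psi(r).\tag{4}$$

We use two known facts (Basu et al. 2013, proof of Proposition 7, §3, and Lemma 8). Every minimal lifting $\pi$ is subadditive and satisfies $\pi_l\le\pi\le\psi$. For every $d$, some minimal lifting takes the value $\pi_l(d)$ at $d$.

Also, *every subadditive function $\pi\ge g$ is a lifting*. Indeed, for a solution of (1) with $y\ne0$ and $d=\sum ry_r$,

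$$\sum\psi(r)s_r+\sum\pi(r)y_r\ge\psi(x-f-d)+g(d)\ge1.$$

**Example.** Let $S$ be the product of $\mathbb Z$ with the set of integral points of the triangle $\operatorname{conv}\{(0,0),(2m,0),(0,1)\}$, so that $q=2m+2$. Let $f=(-\frac12,0,0)$, $p(r)=6r_1+r_2/m-2r_3$, and $\psi=|p|$. The set

$$X=p(S-f)=\big(\{1\}\cup\{3+j/m\mid j=0,\dots,2m\}\big)+6\mathbb Z$$

avoids $(-1,1)$ and contains $\pm1$, so $\psi$ is minimal. Here $g(d)=1-\operatorname{dist}(p(d),X)$.

For $h\colon\mathbb R^n\to\mathbb R$, put

$$\operatorname{def}(h)=\sup_{d,e}\,[h(d+e)-h(d)-h(e)].$$

The next theorem is a quantitative version of the classical link between subadditivity and sequence independence (Wolsey 1977).

**Theorem 3.** *For every $d$, the values $\pi(d)$ of the minimal liftings have minimum $\pi_l(d)$ and supremum $\sup_e[\pi_l(d+e)-\pi_l(e)]$. Moreover, $\Delta=\operatorname{def}(\pi_l)$, $\Gamma=\operatorname{def}(g)$, and*

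$$\Delta\le\Gamma\le\Delta+2\sup(\pi_l-g).\tag{5}$$

**Proof.** For $h\in\{g,\pi_l\}$, let $u_h(d)=\sup_e[h(d+e)-h(e)]$. This function is finite by (4), is subadditive, and vanishes at 0. Given a minimal lifting $\pi$, let

$$\pi'(r)=\inf_e\,[\pi(r-e)+u_h(e)].$$

From $\pi\ge h$ we get $\pi'\ge h\ge g$. As $\pi'$ is subadditive, it is a lifting. Taking $e=0$ gives $\pi'\le\pi$, so $\pi'=\pi$. Taking $e=r$ now gives $\pi\le u_h$.

On the other hand, a minimal lifting with $\pi(e)=\pi_l(e)$ satisfies $\pi(d)\ge\pi(d+e)-\pi(e)\ge\pi_l(d+e)-\pi_l(e)$. This proves the first assertion. It follows that $\Delta=\operatorname{def}(\pi_l)$ and $\Delta\le\sup(u_g-g)=\operatorname{def}(g)$.

For fixed $x$ and $r$, the left-hand side of the inequality in (2) has infimum $2-g(x-f-r)-g(r)$ over $x',x''\in S$. Hence

$$\Gamma=\sup_{x\in S,\ r\in\mathbb R^n}[1-g(r)-g(x-f-r)],$$

the supremum being nonnegative because one can take $r=0$ and $x\in S\cap B$. Since $g(x-f)\ge1$, we get $\Gamma\le\operatorname{def}(g)$. Conversely, (4) gives

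$$1-\psi(x-f-d-e)-g(d)-g(e)\le1-g(d)-g(x-f-d)\le\Gamma.$$

Taking the supremum over $x\in S$, $d$, and $e$ yields $\operatorname{def}(g)\le\Gamma$. The last inequality in (5) now follows from $g\le\pi_l$. □

**Example (Continued).** If $p(d)=2$, then $g(d)=0$ and $g(2d)=1$. Thus $\Gamma\ge1$. Write $\|s\|=\operatorname{dist}(s,6\mathbb Z)$, and let

$$F(s)=\min\big\{\|s\|,\ 1,\ \max\{\tfrac12,\|s-2\|\}\big\}.$$

The function $F$ has period 6, is 1-Lipschitz, and equals 1 on $X$, so $F\circ p\ge g$. It is also subadditive. Indeed, $F(s+s')\le F(s)+F(s')$ follows from the Lipschitz property if $F(s)=\|s\|$ or $F(s')=\|s'\|$, and otherwise the right-hand side is at least 1. Hence $F\circ p$ is a lifting and $\pi_l\le F\circ p$.

For $p(d)\in[\frac32,\frac52]+6\mathbb Z$, take $k=2$ in (3), and elsewhere take $k=1$. This gives $\pi_l\ge F\circ p-1/(2m)$. By Theorem 3, $\Delta\le1/m$, which proves Theorem 2(iii).

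## 3. Lifting and Approximate Coverings

By Theorem 3, we must show that $g$ is nearly subadditive whenever $\pi_l$ is. The difficulty is that the integer $k$ in (3) is unbounded, so errors may be added only a bounded number of times.

### 3.1. Reduction to a Torus

Let $\phi(r)=\inf_{w\in M}\psi(r+w)$. This is the monoidal strengthening of $\psi$ in the sense of Balas and Jeroslow (1980), known as the trivial lifting when $S=\mathbb Z^n$. With $b_i=x^i-f$, we have $g(d)=\max_i[1-\phi(b_i-d)]$.

Call $\theta\colon\mathbb R^n\to\mathbb R_+$ *admissible* if it is continuous, subadditive, zero at the origin, and periodic with respect to some lattice of rank $n$.

**Lemma 4.** *If $\Delta<\infty$, there is a vector $a$ such that $ac\ge0$ for all $c\in C$ and $\theta(r)=\phi(r)-ar$ is admissible.*

**Proof.** For $w\in M$, $x\in S$, and all $k\ge1$, we have $1\le\psi(x+kw-f)\le\psi(x-f)+k\psi(w)$. So $\psi\ge0$ on $M$, and therefore on the rational cone $C$. Define

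$$\bar\psi(r)=\min_{c\in C}\psi(r+c).$$

This is a linear program bounded below by $-\psi(-r)$, so the minimum exists. The function $\bar\psi$ is sublinear, $\phi$ is subadditive, and $\bar\psi\le\phi\le\psi$. In particular, $\phi$ is continuous and $\phi(0)=0$.

Since $\phi(b_i-kd)\ge k\bar\psi(-d)-\bar\psi(-b_i)$, there is a constant $c_0$ with $\pi_l(d)\le c_0-\bar\psi(-d)$ for all $d$. By Theorem 3,

$$-\Delta\le\pi_l(d)+\pi_l(-d)\le2c_0-\bar\psi(d)-\bar\psi(-d).$$

Scaling $d$ shows that $\bar\psi(d)+\bar\psi(-d)\le0$. Hence $\bar\psi$ is linear, say $\bar\psi(r)=ar$, and $\theta\ge0$. For $c\in C$ we have $-ac=\bar\psi(-c)\le0$.

It remains to prove periodicity. The zero set $Z$ of $\theta$ is closed, and it is closed under addition. Given $r$, choose $c\in C$ with $\psi(r+c)=ar$. Then

$$ar\ge\phi(r+c)\ge a(r+c)\ge ar,$$

so $r+c\in Z$ and $ac=0$. Write $c$ as a positive combination of vectors $w^j\in M$. Each has $aw^j=0$ and $\phi(-w^j)\le0$, so $-w^j\in Z$. Thus every $r$ is a nonnegative combination of elements of $Z$.

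For $v\in Z$, write $-v=\sum\lambda_jv^j$ with $\lambda_j\ge0$ and $v^j\in Z$. By Dirichlet's approximation theorem, there are integers $k\ge1$ and $k_j\ge0$ making all $|k\lambda_j-k_j|$ arbitrarily small. Then $(k-1)v+\sum k_jv^j\in Z$ is arbitrarily close to $-v$. So $Z$ is a group that spans $\mathbb R^n$, and it contains a lattice of rank $n$. By subadditivity, $\theta$ is periodic with respect to $Z$. □

Put $t_i=1-ab_i$. Subtracting $ad$ from $g(d)$ and $\pi_l(d)$ gives the functions

$$G(d)=\max_{1\le i\le q}[t_i-\theta(b_i-d)],\qquad L(d)=\sup_{k\ge1}\frac{G(kd)}k,\tag{6}$$

with $\operatorname{def}(G)=\Gamma$ and $\operatorname{def}(L)=\Delta$. Since $G(0)=0$, we have $\theta(b_i)\ge t_i$ for all $i$, with equality for some $i$. Since $f\in\operatorname{conv}\{x^1,\dots,x^q\}+C$, we also have $\max_it_i\ge1$.

More generally, a *configuration* consists of an admissible $\theta$ and pairs $(b_i,t_i)$, $i=1,\dots,q$, with $\theta(b_i)\ge t_i$ and $t:=\max_it_i>0$. We define $G$ and $L$ by (6), and we put

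$$N(r)=\theta(r)+\theta(-r).$$

The function $N$ is even, continuous, and subadditive. Every configuration has the following properties.

(a) We have $G\le L$, $0\le L\le t$, and $L(jd)\le jL(d)$ for $j\in\mathbb Z_+$. Here $L\ge0$ holds because $G$ is bounded.

(b) We have $G(d+r)\le G(d)+\theta(r)$, and likewise for $L$. Hence $G$, $L$, and $L-G$ change by at most $N(r)$ when $r$ is added to the argument.

(c) If $L(d)>0$, the supremum in (6) is attained at some $k$, which we call a *height* of $d$. Then $\theta(b_i-kd)=t_i-kL(d)$ for some $i$, and so $kL(d)\le t_i$.

(d) The open set $\{L>0\}$ is dense. Indeed, if $t_i=t$ and $\Lambda$ is a period lattice of $\theta$, it contains $(b_i+\Lambda)/k$ for every $k\ge1$.

(e) If $\operatorname{def}(L)\le\delta$, then $L(d)+L(b_i-d)\ge t_i-\delta$, because $L(b_i)\ge t_i$.

(f) If $\operatorname{def}(L)\le\delta$ and $d$ has height $k\ge j\ge1$, then $L(jd)\ge jL(d)-\delta$. This follows from $kL(d)\le L(kd)\le L(jd)+(k-j)L(d)+\delta$.

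We first prove a bound that is useful when the spread is not small. It relies on the inequality of Macbeath (1953) and Kneser (1956): nonempty compact subsets $X,Y$ of a torus with Haar probability measure $\mu$ satisfy $\mu(X+Y)\ge\min\{1,\mu(X)+\mu(Y)\}$.

**Lemma 5.** *If $t=1$ and $\delta=\operatorname{def}(L)<1$, then*

$$\operatorname{def}(G)\le\frac{q(3+\delta)^2}{4(1-\delta)}-1.$$

**Proof.** Work on $\mathbb R^n/\Lambda$. Let $s=(1-\delta)/2$, $m=\lfloor1/s\rfloor$, and $X_k=\{\theta\le1-ks\}$ for $k=1,\dots,m$. By (e), applied with $t_i=1$, the set $\{L\ge s\}$ has measure at least $1/2$. By (c), each of its points $d$ satisfies $b_i-kd\in X_k$ for some $i$ and some $k\le m$. The maps $d\mapsto b_i-kd$ preserve $\mu$, so $2q\sum_k\mu(X_k)\ge1$.

The Minkowski sum of $2q$ copies of each $X_k$ is therefore a compact set of measure 1, that is, the whole torus. By subadditivity,

$$\max\theta\le2q\sum_{k=1}^m(1-ks)=q\big(m(2-s)-sm^2\big)\le\frac{q(2-s)^2}{4s}=\frac{q(3+\delta)^2}{8(1-\delta)}.$$

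Finally, $1-\max\theta\le G\le1$ gives $\operatorname{def}(G)\le2\max\theta-1$. □

### 3.2. The Case $q=1$

For $q=1$ we write $b=b_1$, and we normalize so that $t=\theta(b)=1$. Let

$$\gamma(d)=\theta(d)+\theta(b-d)-1=\theta(d)-G(d).$$

By (b), $\operatorname{def}(G)\le\sup\gamma$.

**Lemma 6.** *If $q=1$, $t=\theta(b)=1$, and $\delta=\operatorname{def}(L)<1/6$, then $\gamma\le4\delta$.*

**Proof.** Suppose that $b-e$ has height $k$. By (c) and (e),

$$\theta(ke)\le\theta(b-k(b-e))+(k-1)\theta(b)=k\big(1-L(b-e)\big)\le k\big(L(e)+\delta\big).\tag{7}$$

If $L(e)\le1/3$, then $L(b-e)>1/2$, so $b-e$ has height 1. If $L(e)\le1/2$, then $L(b-e)>1/3$, so $b-e$ has height 1 or 2. Consequently,

$$\theta(e)\le L(e)+\delta\ \text{ if }L(e)\le\tfrac13,\qquad\theta(2e)\le2L(e)+2\delta\ \text{ if }L(e)\le\tfrac12.\tag{8}$$

By (d) and continuity, it suffices to bound $\gamma(d)$ when $L(d)$ and $L(b-d)$ are both positive. Let $k$ and $k'$ be heights of $d$ and $b-d$. Since $\gamma(d)=\gamma(b-d)$, we may assume $k\ge k'$.

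*Case 1: $k\ge3$.* Let $j=\lfloor(k-1)/2\rfloor$. Then $L(d)\le1/3$ and $L(jd)\le jL(d)\le1/2$. Write $b-d=(b-kd)+2jd+(k-1-2j)d$. Applying (8) to $d$ and to $jd$ gives

$$\gamma(d)\le\theta(b-kd)+\theta(2jd)+(k-2j)\theta(d)-1\le(2+k-2j)\delta\le4\delta.$$

*Case 2: $k\le2$ and $k'=1$.* By (7), $\theta(d)\le L(d)+\delta$. Hence

$$\gamma(d)\le\theta(b-kd)+k\theta(d)-1\le2\delta.$$

*Case 3: $k=k'=2$.* By (c) and (e), every point in this case satisfies

$$N(b-2d)=2-2L(d)-2L(b-d)\le2\delta.\tag{9}$$

We find a point of Case 2 that is close to $d$ with respect to $N$. Fix $\eta$ with $2\delta<\eta<1/3$. Let $v=2d-b$, $\rho=v-b$, and $h(s)=N(v-s\rho)$. Then $h(0)<\eta$ and $h(1)=N(b)\ge1$. Let $s>0$ be smallest with $h(2s)=\eta$, and put $e=b-d+s\rho$. We obtain

$$N(b-2e)=h(2s)=\eta,\qquad N(d-e)=h(s)<\eta.$$

Taking $k=2$ in (6) shows that $L(e)$ and $L(b-e)$ are at least $(1-\eta)/2>1/3$. So the heights of $e$ and $b-e$ are at most 2. They are not both 2, because $e$ violates (9). Case 2 therefore applies to $e$ or to $b-e$, and

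$$\gamma(d)\le\gamma(e)+N(d-e)\le2\delta+\eta.$$

Letting $\eta$ decrease to $2\delta$ completes the proof. □

### 3.3. The General Case

Let $K_0=1$ and $K_q=2^{18q+11}K_{q-1}$, so that $K_q=2^{9q^2+20q}$.

**Lemma 7.** *If a configuration satisfies $\operatorname{def}(L)\le\delta$, where $0<K_q\delta<t$, then $L-G\le K_q\delta$.*

**Proof.** We use induction on $q$. Let $\varepsilon=2^{18q+9}\delta$. Then $K_q\delta=4K_{q-1}\varepsilon$ and $\varepsilon<t/4$.

Suppose first that, for some $j$, either $t_j\le\varepsilon$ or $\theta(b_i-b_j)\le t_i-t_j+\varepsilon$ for some $i\ne j$. This is impossible for $q=1$. Delete the pair $(b_j,t_j)$, and use primes for the new configuration. Under the first alternative, the terms deleted from $L$ are at most $\varepsilon$, while $L'\ge0$. Under the second,

$$t_i-\theta(b_i-d)\ge t_j-\theta(b_j-d)-\varepsilon\quad\text{for all }d.$$

In both cases $L-\varepsilon\le L'\le L$, $G'\le G$, and $t'\ge t-\varepsilon$. Thus $\operatorname{def}(L')\le3\varepsilon$ and $3K_{q-1}\varepsilon<3t/4<t'$. By induction, $L-G\le\varepsilon+3K_{q-1}\varepsilon\le K_q\delta$.

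We may therefore assume that

$$t_j>\varepsilon\ \text{ for all }j,\qquad\theta(b_i-b_j)>t_i-t_j+\varepsilon\ \text{ for all }i\ne j.\tag{10}$$

In particular, $N(b_i-b_j)>2\varepsilon$ for $i\ne j$. Put $\beta=L-G$, and let $A(\lambda,E)$ denote the statement

$$\beta(d)\le E\quad\text{whenever}\quad L(d)>\lambda.$$

We lower $\lambda$ to zero by two kinds of steps.

**Claim 1.** *If $\delta\le E\le\varepsilon/13$ and $\lambda\ge102E$, then $A(\lambda,E)$ implies $A(2\lambda/3,16E)$.*

Let $L(d)>(\lambda+E)/2$ and $\beta(d)>0$. Then $d$ has height at least 2, and (f) gives $L(2d)\ge2L(d)-E>\lambda$. Hence $G(2d)\ge2L(d)-2E$. That is, for some $i$,

$$\theta(b_i-2d)\le t_i-2L(d)+2E.\tag{11}$$

Now impose the stronger conditions

$$L(d)>\lambda/2+4E,\qquad\beta(d)>3E,\tag{12}$$

and let $d'=b_i-d$. By (e), (11), and (b),

$$L(d')\ge L(d)+\theta(b_i-2d)-3E,\qquad G(d')\le G(d)+\theta(b_i-2d).$$

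So $L(d')>(\lambda+E)/2$ and $\beta(d')>0$, and (11) holds for $d'$ with some index $j$. Adding the two inequalities and using (e), we obtain

$$\theta(b_j-b_i)\le\theta(b_i-2d)+\theta(b_j-2d')\le t_j-t_i+6E.$$

By (10), $j=i$, and the middle expression is then $N(b_i-2d)$. Thus every $d$ satisfying (12) has $N(b_i-2d)\le6E$ for some $i$.

Since $N(b_1)\ge t_1>13E$, there is a first point on the segment from 0 to $b_1$ where $N$ equals $13E$. Call it $2r$, so that $N(r)\le13E$. Suppose that $L(d)>2\lambda/3$ and $\beta(d)>16E$. By (b) and $\lambda\ge102E$, both $d$ and $d+r$ satisfy (12). Hence, for some $i$ and $j$,

$$N(b_i-2d)\le6E,\qquad N(b_j-2d-2r)\le6E.$$

It follows that $N(b_i-b_j)\le25E<2\varepsilon$, so $i=j$. But then $N(2r)\le12E$, a contradiction. This proves Claim 1.

**Claim 2.** *Let $\delta\le E\le\lambda/2$, and suppose that no $t_i$ lies in $[\lambda,5\lambda]$. Let $\lambda'$ be the largest $t_i$ below $\lambda$, or $0$ if there is none. Then $A(\lambda,E)$ implies $A(\lambda',4E)$.*

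Let $\lambda'<L(d)\le\lambda$, and let $k$ be a height of $d$. We first find an index $i$ and an integer $j\ge1$ such that

$$t_i>5\lambda,\qquad jL(d)\le3\lambda,\qquad t_i-\theta(b_i-jd)\ge jL(d)-2E.\tag{13}$$

If $kL(d)\le3\lambda$, take $j=k$ and the index $i$ from (c). Then $t_i>\lambda'$, which forces $t_i>5\lambda$. Otherwise, choose $j<k$ with $2\lambda<jL(d)\le3\lambda$. By (f), $L(jd)\ge jL(d)-E>\lambda$, so $G(jd)\ge jL(d)-2E>\lambda$. An index $i$ attaining $G(jd)$ has $t_i>\lambda$, and therefore satisfies (13).

Put $e=b_i-(j-1)d$. By (a), (e), and (13),

$$L(e)\ge t_i-(j-1)L(d)-E>\lambda.$$

Applying (b), then $A(\lambda,E)$ at $e$, and then (13), we get

$$G(d)\ge G(e)-\theta(b_i-jd)\ge t_i-(j-1)L(d)-2E-\theta(b_i-jd)\ge L(d)-4E.$$

This proves Claim 2.

Start from $A(t,\delta)$, which holds vacuously. While $\lambda>0$, apply Claim 1 if some $t_i$ lies in $[\lambda,5\lambda]$, and apply Claim 2 otherwise. Because $(3/2)^4>5$, each $t_i$ causes at most four uses of Claim 1. Claim 2 is used at most $q$ times, since it lowers $\lambda$ to some $t_i<t$ or to 0. Throughout the process, therefore,

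$$\delta\le E\le16^{4q}4^q\delta=\varepsilon/512.$$

Claim 1 is used only with $\lambda>\varepsilon/5>102E$. Claim 2 is used only directly after Claim 1, and so with $\lambda>2\varepsilon/15>2E$. Thus all hypotheses are met, and we reach $A(0,E)$ with $E\le K_q\delta$. By (d) and continuity, $\beta\le K_q\delta$ everywhere. □

**Proof of Theorem 1.** Part (i) is contained in Theorem 3. For (ii) and (iii), take the configuration obtained from Lemma 4. Dividing $\theta$ and the $t_i$ by $t$ divides $\Delta$ and $\Gamma$ by $t$. Since $t\ge1$, the desired bounds for the scaled quantities imply those for the original ones. So assume $t=1$. If $q=1$, then also $\theta(b)=1$.

Part (iii) now follows from Lemma 6. It implies (ii) for $q=1$ and $\Delta<1/6$. For $q=1$ and $1/6\le\Delta<1$, Lemma 5 gives

$$\Gamma\le\frac{5+10\Delta+\Delta^2}{4(1-\Delta)}\le\frac{11\Delta}{1-\Delta}.$$

Now let $q$ be arbitrary. If $K_q\Delta<1$, apply Lemma 7 and let $\delta$ decrease to $\Delta$. By (5), $\Gamma\le(1+2K_q)\Delta$. If $K_q\Delta\ge1$, Lemma 5 gives $\Gamma\le4q/(1-\Delta)\le4qK_q\Delta/(1-\Delta)$. Hence (ii) holds with $\kappa_q=4qK_q$. □

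**Remark 8.** For $q=1$, the function $u_g$ in the proof of Theorem 3 equals $\phi$, its defining supremum being attained at $e=b-d$. So every minimal lifting lies between $\phi-\Gamma$ and $\phi$. If moreover $\Delta<1/6$, then $\phi\le\pi_l+4\Delta$. Thus, when lifting is nearly sequence independent, monoidal strengthening nearly attains the best coefficient of every variable at once.

## 4. Applications

We now estimate $\Delta$ and $\Gamma$ for three families, which completes the proof of Theorem 2. Each gives a configuration with $q=1$, $b=-f$, and $t=\theta(b)=1$. For such a configuration, let

$$\omega(d)=1-L(d)-L(b-d).$$

The following lemma reflects the symmetry condition for minimal functions of the group problem (Johnson 1974).

**Lemma 9.** *If $q=1$ and $t=\theta(b)=1$, then $\operatorname{def}(G)=\sup\gamma$ and $\operatorname{def}(L)=\sup\omega$. Furthermore,*

$$\omega(d)\le\min\Big\{\gamma(d),\ \ \theta(d)+\tfrac12\theta(b-2d)-\tfrac12,\ \ \tfrac12N(b-2d)\Big\}.\tag{14}$$

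**Proof.** Since $G(b)=L(b)=1$, the pair $d,b-d$ shows that $\operatorname{def}(G)\ge\gamma(d)$ and $\operatorname{def}(L)\ge\omega(d)$. We already know that $\operatorname{def}(G)\le\sup\gamma$.

For $\operatorname{def}(L)\le\sup\omega$, we need $L(u)+L(v)\le1+L(u+v-b)$, where $u=d+e$ and $v=b-d$. This is clear if $L(u)$ and $L(v)$ are at most $1/2$. Otherwise, by symmetry, $L(u)>1/2$. Then $u$ has height 1, so $L(u)=1-\theta(b-u)$, and (b) gives $L(v)\le L(u+v-b)+\theta(b-u)$.

Finally, (14) follows by bounding $L(d)$ and $L(b-d)$ from below in (6), with the pairs of integers $(1,1)$, $(2,1)$, and $(2,2)$. □

### 4.1. Wedge Inequalities

Fix $0<\delta\le1/12$ and an integer $m\ge2$. Put

$$\alpha=\frac{1-4\delta}{4m},\quad c_j=2\delta+\alpha j,\quad T=4m+\frac1\alpha,\quad J=\{1,\dots,2m-1\}\cup\{3m,\dots,4m-1\}.$$

Let $S=\mathbb Z\times\mathbb Z_+^J$, with unit vectors $\mathbf e_0$ and $\mathbf e_j$, $j\in J$. Let $f=-(4m/T)\mathbf e_0$, and define

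$$p(r)=Tr_0-\sum_{j\in J}jr_j,\qquad ar=\sum_{j\in J}c_jr_j,\qquad\psi(r)=ar+\sigma(p(r)),$$

where $\sigma(s)=\max\{c_1s,-\alpha s\}$. Then $p(b)=4m$, $ab=0$, and $\phi(r)-ar=\Phi(p(r))$, where

$$\Phi(s)=\inf_{x\in S}\,[ax+\sigma(s+p(x))].\tag{15}$$

The function $\Phi$ is nonnegative, subadditive, at most $\sigma$, and has period $T$. So $\theta=\Phi\circ p$ is admissible.

**Lemma 10.** *The function $\psi$ is minimal, $\Gamma\ge4\delta$, and $\Delta\le\delta+1/m$.*

**Proof.** Let $s\in\{2m,4m\}$. If $x_0<0$, then $s+p(x)\le-1/\alpha$, and the bracket in (15) is at least 1. If $x_0\ge0$, it is at least

$$\sum c_jx_j+c_1\max\Big\{0,\ s-\sum jx_j\Big\}.$$

This is the cost of a multiset of elements of $J$ with sum at least $s$, where $j$ costs $c_j$. A multiset with two or more elements costs at least $4\delta+\alpha s$. A single element is possible only for $s=2m$, and it costs at least $c_{3m}=\frac34-\delta\ge\frac12+2\delta$. Hence

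$$\Phi(4m)\ge1,\qquad\Phi(2m)\ge\tfrac12+2\delta.$$

The first inequality says that $B$ is $S$-free. Its two facets contain $\mathbf e_{4m-1}$ and $-\mathbf e_0$, respectively, in their relative interiors. So $\psi$ is minimal and $t=\theta(b)=1$. The second inequality gives $\Gamma\ge\gamma(b/2)\ge4\delta$.

Taking $x=\mathbf e_{4m-1}$ or $x=-\mathbf e_0$ in (15) gives

$$\Phi(4m-s)\le1-\sigma(s)\quad\text{for }s\in[-1/\alpha,1].$$

Taking $x=\mathbf e_j$ with $j\in J\cap[s,s+1]$ gives

$$\Phi(s)\le2\delta+\alpha(s+2)\quad\text{for }s\in[0,2m-1]\cup[3m-1,4m-1].$$

The value $\omega(d)$ depends only on $s=p(d)$ modulo $T$, and it is invariant under $s\mapsto4m-s$. So we may assume $s\in[-1/\alpha,2m]$. We substitute the two estimates above, and $\Phi\le\sigma$, in (14).

- For $s\in[-1/\alpha,1]$, the first term is at most $0$.
- For $s\in[1,m+1]$, the first term is at most $4\alpha$.
- For $s\in[m+1,2m-1]$, the second term is at most $\delta+3\alpha$.
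- For $s\in[2m-1,2m]$, the third term is at most $\delta+3\alpha$.

Thus $\Delta\le\delta+4\alpha\le\delta+1/m$. □

Choosing $\delta$ small and letting $m\to\infty$ proves Theorem 2(i).

### 4.2. Triangles

Dey and Wolsey (2010) showed that maximal lattice-free triangles containing exactly three integral points have more than one minimal lifting. We compute the spread for a family of them.

Fix $0<\eta\le1/6$. In the plane $H=\{r\in\mathbb R^3\mid r_1+r_2+r_3=0\}$, let $v^i$ have the entries $1$, $-\frac12+\eta$, $-\frac12-\eta$ in positions $i$, $i+1$, $i+2$, with indices modulo 3. Let $\Lambda$ be the lattice generated by the differences $v^i-v^j$. We identify $(H,\Lambda)$ with $(\mathbb R^2,\mathbb Z^2)$, and we take

$$S=\Lambda,\qquad f=-v^1,\qquad\psi(r)=\max\{r_1,r_2,r_3\}.$$

**Lemma 11.** *The function $\psi$ is minimal, $\Gamma=2\eta$, and $\Delta=\eta$.*

**Proof.** The $v^i$ generate a hexagonal lattice, which is the union of the three cosets $\Lambda$ and $\pm v^1+\Lambda$. Apart from the vectors $\pm v^i$, the points of $\pm v^1+\Lambda$ have Euclidean length at least $2|v^1|\ge\sqrt6$. On $H$ we have $\psi(r)\ge|r|/\sqrt6$. Hence $B$ is lattice-free. The points $f+v^i$ lie in the relative interiors of its three sides, so $\psi$ is minimal. We take $a=0$ and $\theta=\phi$.

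The point $z=-v^1$ satisfies $2z\equiv b$ modulo $\Lambda$. The same length estimate gives $\theta(z)=\psi(-v^1)=\frac12+\eta$. Thus $\gamma(z)=2\eta$.

The Voronoi cell of $\Lambda$ is $\operatorname{conv}\{\pm v^i\}$. So every $d$ is congruent to some $z+r$ with all $|r_i|\le1$, and then $b-d\equiv z-r$. In $\pm r-v^i$, the $i$th coordinate is at most 0 and may be omitted from the maximum defining $\psi$. Therefore, for every $i$,

$$\theta(z+r)\le\tfrac12+\max\{r_i-\eta,\ r_{i+1}+\eta\},\qquad\theta(z-r)\le\tfrac12-\min\{r_i+\eta,\ r_{i+1}-\eta\}.$$

By cyclic symmetry, assume that $r_2$ is the smallest coordinate. If $r_1>r_2+2\eta$, use the first bound with $i=1,2$ and the second with $i=3$. This gives $\omega(d)\le\gamma(d)\le0$. Otherwise, $\theta(d)\le\frac12+r_2+\eta$ and $\theta(b-2d)\le\psi(-2r)=-2r_2$. Then

$$\gamma(d)\le2\theta(d)+\theta(b-2d)-1\le2\eta,$$

and (14) gives $\omega(d)\le\eta$. Hence $\Gamma=2\eta$ and $\Delta\le\eta$.

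For the reverse inequality, choose $r$ with $\psi(r)+\psi(-r)=\eta$. Every nonzero $w\in\Lambda$ has $\psi(w)\ge\frac12\ge2\eta$, so $\psi(w\pm2r)\ge\psi(w)-\psi(\mp2r)\ge\psi(\pm2r)$. Thus $\theta(\pm2r)=2\psi(\pm r)$.

Consider the terms in (6) for $L(z+r)$. The term $k=2$ equals $\frac12-\psi(-r)$. The term $k=1$ is at most $G(z)+\psi(r)$, which is the same number. The other terms are at most $\frac13\le\frac12-\eta$. The same argument applies to $-r$, so $L(z\pm r)=\frac12-\psi(\mp r)$ and $\omega(z+r)=\eta$. □

### 4.3. Coproducts

We combine the triangle of §4.2 with two intervals, using the coproduct construction of Averkov and Basu (2015). On $H\times\mathbb R^2$, let

$$S'=\Lambda\times\mathbb Z^2,\qquad f'=(f,\tfrac12,\tfrac12),\qquad\psi'(r,s_1,s_2)=\tfrac13\big(\psi(r)+2|s_1|+2|s_2|\big).$$

Primes now refer to this instance.

**Lemma 12.** *The function $\psi'$ is minimal, and $\Delta'=\Gamma'=2\eta/3$.*

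**Proof.** Each of the three summands in parentheses is at least 1 on $S'-f'$. Each of the twelve linear pieces of $\psi'$ is the only active one, with value 1, at one of the points $(v^i,\pm\frac12,\pm\frac12)$. So $\psi'$ is minimal.

Let $\|s\|$ now denote the distance from $s$ to $\mathbb Z$. The minimization defining $\theta'=\phi'$ separates over the three factors, and $2\|s\|+2\|s+\frac12\|=1$. Hence

$$\gamma'(r,s_1,s_2)=\tfrac13\gamma(r),\qquad G'(r,s_1,s_2)=\tfrac13\big(G(r)+2\|s_1\|+2\|s_2\|\big).$$

In particular, $\Gamma'=2\eta/3$.

For $d=(z,0,\frac12)$ we have $G'(d)=\frac12-\frac\eta3$, while $G'(kd)/k\le\frac13$ for $k\ge2$. So $L'(d)=\frac12-\frac\eta3$. The same holds at $b'-d\equiv(z,\frac12,0)$. By Lemma 9, $\Delta'\ge2\eta/3$, and Theorem 1(i) gives equality. □

Lemmas 11 and 12 prove Theorem 2(ii).
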